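# On the Exact Cost of Privacy in Least Squares over a Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the minimax excess empirical risk of differentially private least squares over a Euclidean ball, for bounded covariates and responses. The rate is sharp jointly in the sample size, the dimension, the radius, both privacy parameters, the extreme eigenvalues of the design, and a lower bound on the gradient norm. Pure privacy is included. This strengthens a theorem of Marchis and Loh, who assumed a large gradient, obtained a bound of order $1/(n\epsilon)$ up to logarithms, and proved it tight for one scaling of the parameters. We remove the assumption and the extra logarithms, locate the transition to the order $1/(n\epsilon)^2$, and find a further polynomial gain when the design has small operator norm. Under their assumption, we also give a Frank-Wolfe method with logarithmically many iterations. Once the gradient exceeds the noise level by a logarithmic factor, this method is optimal up to constants in a neighborhood of each dataset.

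## 1 Introduction

Least squares with a norm constraint is a basic test case for private empirical risk minimization (ERM). General bounds for Lipschitz losses apply to it [4, 18], but they ignore both the form of the loss and the shape of the constraint set. Talwar et al. [25] showed that the shape matters, by analyzing a noisy Frank-Wolfe method for the Lasso.

Marchis and Loh [22] studied the ball $\mathcal C=\mathbb B_2(D)\subseteq\mathbb R^p$. Their data satisfy $\|x_i\|_\infty\le1$ and $|y_i|\le1$, and their loss $\mathcal L$ is the mean squared error, with Hessian $H$. For a constant $S_1>0$, they assume
$$
\min_{\theta\in\mathcal C}\|\nabla\mathcal L(\theta)\|_2\ \ge\ S_1D\|H\|_2>0. \tag{G}
$$
Their Theorem 2 gives an $(\epsilon,\delta)$-differentially private (DP) estimator whose expected excess empirical risk is at most of order
$$
\frac{(\sqrt p+pD)D\sqrt p\,\log^{3/2}(n)\log(\log(n)/\delta)}{n\epsilon}. \tag{1}
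$$
Their Theorem 3 matches (1) up to logarithms when $\epsilon\asymp1$, $D\asymp p^{-1/2}$, and $n\asymp p^{3/2}/\log p$. They ask whether (G) can be dropped, what is optimal for other $n$ and $p$, and how the lower bound depends on the radius.

We answer these questions in Section 3. Put
$$
\ell=\min\{p,\log(e/\delta)\},\qquad \gamma=\min\Big\{1,\frac{\sqrt{p\ell}}{n\epsilon}\Big\},\qquad \omega=\min\Big\{1,\frac{p}{n\epsilon}\Big\},
$$
with $\ell=p$ when $\delta=0$. For $0<\beta\le p$, define
$$
\Gamma_0=\gamma(\sqrt p+pD),\qquad
\Gamma=\underbrace{\min\{\gamma\sqrt p,\sqrt{\beta\omega}\}}_{\Gamma_1}+\underbrace{D\min\{\gamma p,\beta\}}_{\Gamma_2}\ \le\ \Gamma_0. \tag{2}
$$
Here $\Gamma_0$ is the error of a gradient privatized in the usual way, and (1) equals $D\Gamma_0$ up to logarithms when $\gamma<1$. Consider the datasets with $\mu I_p\preceq H\preceq\beta I_p$ whose gradient norm is at least $r$ on $\mathcal C$. Both $r$ and $\mu$ may be zero. Our main result (Corollary 1) is that, for $\delta\le(10n)^{-2}$ and the range of parameters in (9) below, the minimax risk of this class has order
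$$
\Psi(r,\mu,\beta)=\min\Big\{1,\ D\Gamma,\ \frac{\Gamma^2}{\mu+r/D}\Big\}. \tag{3}
$$

In Section 4, we return to (G) and to the Frank-Wolfe method. We keep the learning rate of [22] and change the noise. The resulting error depends on the $\ell_1$-norm of the minimizer $\theta_*$, and we prove a matching lower bound around each dataset. Table 1 collects the results.

| Setting | Marchis and Loh [22] | This paper | Optimal? |
|---|---|---|---|
| $\mu I_p\preceq H\preceq\beta I_p$, gradient norm at least $r$ | $\widetilde O(D\Gamma_0)$, if $r\gtrsim\beta D$ | $\Psi(r,\mu,\beta)$ | Yes, Corollary 1 |
| All datasets satisfying (G) | $\widetilde O(D\Gamma_0)$, tight for one scaling | $\min\{1,D\Gamma_0\}$ | Yes, for all $n,p,D$, Corollary 2 |
| One dataset satisfying (G), with least gradient norm $r\gtrsim\Gamma_0\log n$ | $\widetilde O(D\Gamma_0)$ | $\gamma^2pD(1+\Vert\theta_*\Vert_1)^2/r$ | Yes, locally, Theorem 4 |

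*Table 1: Expected excess empirical risk. The entries for this paper hide no logarithms and allow $\delta=0$.*

The closest other work is that of Wang [26], refined by Lev et al. [20], on unconstrained least squares. In our notation, their upper bounds are $\widetilde O(\min\{D\Gamma_0,\Gamma_0^2/\mu\})$, where $D\gtrsim p^{-1/2}$ is the norm of the solution. Wang also states lower bounds of this shape for suitably chosen domains, as consequences of [4]. Arora et al. [1] prove a lower bound directly for the squared loss, allowing outputs outside the ball. In low dimension it captures only the term that is linear in $D$. Other lines of work assume a statistical model [9], or bounded leverage scores and residuals [5].

It is classical that a curved constraint set and a non-vanishing gradient can stand in for strong convexity [21, 13, 16], and growth conditions are known to accelerate private rates [3]. A bound of order $D\Gamma_0^2/r$ is therefore what existing tools suggest. Formula (3) shows that this is the right order only when $\Gamma\asymp\Gamma_0$, and that it can be polynomially too large otherwise. Our contributions are the correct noise level $\Gamma$, lower bounds that respect $r$, $\mu$, and $\beta$ simultaneously, and the local result. We credit the borrowed ingredients where we use them.

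## 2 Preliminaries

Throughout, $n,p\ge2$, $D>0$, $\epsilon\in(0,1]$, and $\delta\in[0,1)$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_*$ for the nuclear norm. A positive number divided by zero is $\infty$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, which may also depend on $S_1$ in statements that involve (G).

### 2.1 Preliminaries on Optimization

For $g\ne0$, the minimizer of $g^\top v$ over $\mathcal C$ is $v(g)=-Dg/\|g\|$. Every $u\in\mathcal C$ satisfies
$$
g^\top(u-v(g))=\frac{\|g\|}{D}\big(D^2-u^\top v(g)\big)\ \ge\ \frac{\|g\|}{2D}\|u-v(g)\|^2. \tag{4}
$$
The following standard consequences are proved in Appendix A.

**Lemma 1.** *Let $F$ be a convex quadratic with Hessian $H$. Let $\theta_*$ minimize $F$ over $\mathcal C$, and put $\lambda_*=\|\nabla F(\theta_*)\|/D$. Then $\nabla F(\theta_*)=-\lambda_*\theta_*$, and*
$$
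F(\theta)-F(\theta_*)\ge\tfrac12(\lambda_{\min}(H)+\lambda_*)\|\theta-\theta_*\|^2\qquad\text{for all }\theta\in\mathcal C. \tag{5}
$$
*If $\tilde\theta$ minimizes another convex quadratic $\tilde F$ over $\mathcal C$, then*
$$
\lambda_*\|\tilde\theta-\theta_*\|\le2\|\nabla\tilde F(\theta_*)-\nabla F(\theta_*)\|. \tag{6}
$$

### 2.2 Preliminaries on Differential Privacy

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(\mathcal D)\in E)\le e^\epsilon\,\mathbb P(M(\mathcal D')\in E)+\delta$ for every event $E$, whenever $\mathcal D'$ arises from $\mathcal D$ by replacing one record. We use the following facts [11, 23].

- Post-processing preserves privacy, and the parameters add under adaptive composition.
- If $m$ records are replaced, the defining inequality holds with parameters $(m\epsilon,me^{m\epsilon}\delta)$. This is group privacy.
- If one replacement changes a score $Q(u)$ by at most $\Delta$ for every $u$, then a sample from the density proportional to $e^{-kQ(u)}$ is $(2k\Delta,0)$-DP.

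**Lemma 2.** *Let $w_t>0$ and $\sum_tw_t\le1$. Release in turn the vectors $f_t(\mathcal D)+\frac{\Delta_t}{w_t\epsilon}\xi_t$, where $f_t$ and $\Delta_t$ may depend on earlier releases and the $\xi_t$ are independent. The result is $(\epsilon,\delta)$-DP in each of the following cases.*

1. *One replacement changes $f_t$ by at most $\Delta_t$ in some norm $|\cdot|$, and $\xi_t$ has density proportional to $e^{-|\xi|}$.*
2. *We have $\ell<p$, one replacement changes $f_t$ by at most $\Delta_t$ in Euclidean norm, and $\xi_t\sim N(0,4\ell I)$.*

### 2.3 The Regression Setting

A dataset $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ has records in $\mathcal E=[-1,1]^p\times[-1,1]$. We set
$$
\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-x_i^\top\theta)^2,\qquad H=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad b=\frac1n\sum_{i=1}^ny_ix_i,
$$
so that $\nabla\mathcal L(\theta)=H\theta-b$. Let $\theta_*$ and $\lambda_*$ be as in Lemma 1, and write
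$$
\mathrm{Ex}(\theta,\mathcal D_n)=\mathcal L(\theta)-\mathcal L(\theta_*),\qquad r_{\mathcal L}=\min_{\theta\in\mathcal C}\|\nabla\mathcal L(\theta)\|\le\lambda_*D.
$$
By Cauchy-Schwarz, $(b^\top u)^2\le u^\top Hu$ for all $u$. Hence $r_{\mathcal L}^2\le\|b\|^2\le\|H\|\le p$. Also, $\mathrm{Ex}(0,\mathcal D_n)\le1/2$. A single record satisfies
$$
\|x(x^\top\theta-y)\|\le\sqrt p\,(1+\|\theta\|_1)\le\sqrt p+pD\qquad\text{for }\theta\in\mathcal C. \tag{7}
$$

For $r,\mu\ge0$ and $0<\beta\le p$, let
$$
\mathcal S(r,\mu,\beta)=\{\mathcal D_n\in\mathcal E^n:\ r_{\mathcal L}\ge r,\ \ \mu I_p\preceq H\preceq\beta I_p\}.
$$
The minimax risk of a set $\mathcal S$ of datasets is
$$
\mathfrak M(\mathcal S)=\inf_{\hat\theta}\sup_{\mathcal D_n\in\mathcal S}\mathbb E\,\mathrm{Ex}(\hat\theta,\mathcal D_n),
$$
where $\hat\theta$ ranges over mechanisms with values in $\mathcal C$ that are $(\epsilon,\delta)$-DP on all of $\mathcal E^n$. Finally, treating the cases $\gamma=1$ and $\gamma<1$ separately gives
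$$
1/n\le\gamma\le\omega\le1,\qquad \omega^2/\gamma^2\le\min\{p/\ell,\ \omega n\},\qquad \omega n\ge2. \tag{8}
$$

## 3 Private ERM without the Gradient Condition

We give the estimator in Section 3.1 and the lower bound in Section 3.2, and we combine them in Section 3.3.

### 3.1 Upper Bound

We estimate $H$ and $b$ privately and minimize the resulting quadratic over $\mathcal C$. Perturbing these statistics is a standard idea [12, 26]. To reach the level $\Gamma$, we depart from it in two ways. When $\beta\le\gamma p$, we discard the Hessian altogether. When $\beta$ is smaller still, we estimate $b$ from the second-moment bound rather than from the range of the data.

For the latter purpose, let $\tau=\sqrt{\beta/\omega}$ and $\phi(t,q)=\max\{t-q/\tau,-\tau\}$, and define the convex score
$$
Q(u)=\max_{(v,V):\ V\succeq vv^\top,\ \operatorname{tr}V\le1}\Big\{v^\top u-\frac1n\sum_{i=1}^n\phi\big(y_ix_i^\top v,\ y_i^2x_i^\top Vx_i\big)\Big\}.
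$$
The use of a semidefinite score for mean estimation follows Hopkins, Kamath, and Majid [15]; see also [17]. The nuclear-norm noise below was used for covariance estimation by d'Orsi and Novikov [10].

> **Algorithm 1: Private quadratic surrogate.** Input: $\mathcal D_n,D,\beta,\epsilon,\delta$.
>
> 1. Draw a symmetric matrix $Z$ of order $p+1$. If $\ell<p$, let $Z=\sqrt\ell\,(W+W^\top)$, where $W$ has i.i.d. $N(0,1)$ entries. If $\ell=p$, let $Z$ have density proportional to $e^{-\|Z\|_*}$.
> 2. With $\tilde x_i=(x_i,\sqrt p\,y_i)$, form $\tilde G=\frac1n\sum_i\tilde x_i\tilde x_i^\top+\frac{8p}{n\epsilon}Z$.
> 3. If $\beta\le\gamma p$, set $\hat H=0$. Otherwise, let $\hat H$ be the upper left $p\times p$ block of $\tilde G$.
> 4. If $\gamma\sqrt p<\sqrt{\beta\omega}$, set $\hat b_j=\tilde G_{j,p+1}/\sqrt p$ for $j\le p$. Otherwise, set $\hat b=0$ if $\omega=1$, and draw $\hat b$ from the density proportional to $\exp(-n\epsilon Q(u)/(5\tau))$ if $\omega<1$.
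> 5. Return a minimizer $\hat\theta$ of $\frac12\theta^\top\hat H\theta-\hat b^\top\theta$ over $\mathcal C$.

The last step is a trust-region problem, which is tractable even if $\hat H$ is indefinite. The next two statements are proved in Appendix C.1.

**Lemma 3.** *Algorithm 1 is $(\epsilon,\delta)$-DP on all of $\mathcal E^n$.*

**Theorem 1.** *Let $0<\beta\le p$. For every dataset with $\|H\|\le\beta$, Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Ex}(\hat\theta,\mathcal D_n)\lesssim\min\Big\{D\Gamma,\ \frac{\Gamma^2}{\lambda_{\min}(H)+\lambda_*}\Big\}.
$$

**Remark 1.** The algorithm does not need $r$ or $\mu$, and the choice $\beta=p$ is valid for every dataset. With that choice, the first term already gives (1) without (G), and with all its logarithmic factors replaced by $\sqrt\ell$. The second term decays as $1/(n\epsilon)^2$. It involves the gradient only at the minimizer.

### 3.2 Lower Bound

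The following theorem is proved in Appendix C.2.

**Theorem 2.** *Let $0\le\delta\le(10n)^{-2}$ and $0<\beta\le p$. Suppose that*
$$
r+\mu D\le\tfrac1{64}\min\{\sqrt\beta,1/D\},\qquad \mu\le\tfrac1{16}\min\{1,\beta\},\qquad n\ge4p\ \text{ if }\mu>0. \tag{9}
$$
*Then $\mathfrak M(\mathcal S(r,\mu,\beta))\gtrsim\Psi(r,\mu,\beta)$.*

In the proof, a fixed part of the dataset sets the gradient norm and the smallest eigenvalue. A random block of records then moves the minimizer along the sphere, in a direction that no private mechanism can estimate. We build one such block for each of $\Gamma_1$ and $\Gamma_2$.

**Remark 2.** Condition (9) always holds when $r=\mu=0$. Apart from its constants, it is necessary for the class to contain a dataset with $\|\theta_*\|=D$. Indeed, for such a dataset, put $t^2=\theta_*^\top H\theta_*$. Then
$$
(r+\mu D)D\le\lambda_*D^2+t^2=b^\top\theta_*\le t.
$$
This forces $t\le1$, and we also have $t\le D\sqrt\beta$. Moreover, $H\succeq\mu I_p\succ0$ requires $n\ge p$ and $\mu\le\min\{1,\beta\}$.

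### 3.3 Minimax Optimality

Theorem 1, the estimator $\hat\theta=0$, and Theorem 2 together give our main result.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$
\mathfrak M(\mathcal S(r,\mu,\beta))\asymp\min\Big\{1,\ D\Gamma,\ \frac{\Gamma^2}{\mu+r/D}\Big\}.
$$

We also obtain the exact order for the class of [22]. The proof is in Appendix C.3.

**Corollary 2.** *Let $\delta\le(10n)^{-2}$, and let $\mathcal G$ be the set of all datasets satisfying (G). For all $n,p\ge2$, $D>0$, and $\epsilon\le1$, we have $\mathfrak M(\mathcal G)\asymp\min\{1,D\Gamma_0\}$.*

**Remark 3.** Thus, as a non-trivial bound that is uniform over $\mathcal G$, (1) can lose only its logarithms. By Theorem 1, the datasets responsible for this have $r_{\mathcal L}\lesssim\Gamma_0$. For every other dataset, the bound improves by a factor of order at least $r_{\mathcal L}/\Gamma_0$.

**Remark 4.** The noise level has three regimes:
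$$
\Gamma=\begin{cases}\sqrt{\beta\omega}+D\beta,&\beta\le\gamma^2p/\omega,\\ \gamma\sqrt p+D\beta,&\gamma^2p/\omega\le\beta\le\gamma p,\\ \Gamma_0,&\beta\ge\gamma p.\end{cases}
$$
In the first, approximate privacy has no advantage over pure privacy. The earlier bounds discussed in Section 1 correspond to the third. To see the size of the difference, take $\beta=1$, $r=1/64$, $\mu=0$, $D=p^{-1/4}$, and $\gamma\asymp p^{-3/4}$. Both $D\Gamma_0$ and $D\Gamma_0^2/r$ then have order $p^{-1/4}$, whereas the minimax risk has order $p^{-3/4}$.

## 4 Frank-Wolfe under the Gradient Condition

We now assume (G) and ask what can be achieved on a given dataset.

### 4.1 Upper Bound

We make two changes to Algorithm 3 of [22]. First, we calibrate the noise to the $\ell_1$-norm of the current iterate. Second, we spend more of the privacy budget on later steps; non-uniform schedules appear in Kuru et al. [19].

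> **Algorithm 2: Frank-Wolfe with iterate-dependent noise.** Input: $\mathcal D_n,D,S_1,\epsilon,\delta$.
>
> 1. Set $\eta=\min\{1,S_1/4\}$, $T=\lceil(8/\eta)\log n\rceil$, and $\theta_0=0$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $\xi_t\sim N(0,4\ell I_p)$ if $\ell<p$, and from the density proportional to $e^{-\|\xi\|}$ if $\ell=p$.
>    - Set $w_t=\frac1{2T}+\frac\eta{32}(1-\frac\eta{16})^{T-1-t}$ and $\zeta_t=\frac{2\sqrt p\,(1+\|\theta_t\|_1)}{n\epsilon w_t}\xi_t$.
>    - Set $v_t=v(\nabla\mathcal L(\theta_t)+\zeta_t)$ and $\theta_{t+1}=(1-\eta)\theta_t+\eta v_t$.
> 3. Return $\theta_T$.

Since $\sum_tw_t\le1$, inequality (7) and Lemma 2 give the following.

**Lemma 4.** *Algorithm 2 is $(\epsilon,\delta)$-DP on all of $\mathcal E^n$.*

Define the local rate
$$
\Phi(\mathcal D_n)=\frac{\gamma^2pD\,(1+\|\theta_*\|_1)^2}{r_{\mathcal L}}.
$$
The next theorem is proved in Appendix D.1.

**Theorem 3.** *Let $\gamma<1$, and let $\mathcal D_n$ satisfy (G). Then:*

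1. *$\mathbb E\,\mathrm{Ex}(\theta_T,\mathcal D_n)\lesssim\min\{D\Gamma_0,\ D\Gamma_0^2/r_{\mathcal L}\}$.*
2. *If $r_{\mathcal L}\ge56\,T\gamma pD$, then $\mathbb E\,\mathrm{Ex}(\theta_T,\mathcal D_n)\lesssim\Phi(\mathcal D_n)$.*

### 4.2 Lower Bound

A constant estimator is exact on any single dataset. We therefore measure optimality over a neighborhood, in the spirit of Asi and Duchi [2]. The proof of the following result is in Appendix D.2.

**Theorem 4.** *Let $\delta\le(10n)^{-2}$. There is a constant $K_1$, depending only on $S_1$, with the following property. Suppose that $\mathcal D_n$ satisfies (G) and $r_{\mathcal L}\ge K_1\Gamma_0$. Let $\mathcal N$ be the set of datasets that differ from $\mathcal D_n$ in at most $\gamma n$ records. Then:*

1. *Every $\mathcal D_n'\in\mathcal N$, with loss $\mathcal L'$, satisfies (G) with constant $S_1/2$. Moreover, $r_{\mathcal L'}\in[r_{\mathcal L}/2,2r_{\mathcal L}]$ and $\Phi(\mathcal D_n')\asymp\Phi(\mathcal D_n)$.*
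2. *$\mathfrak M(\mathcal N)\gtrsim\Phi(\mathcal D_n)$.*

### 4.3 Comparisons

Suppose that $r_{\mathcal L}$ exceeds a large enough multiple of $\Gamma_0\log n$. By Theorems 3 and 4, Algorithm 2 with input $S_1/2$ attains $\mathfrak M(\mathcal N)$ up to a constant. It does so without knowing $\mathcal N$, although the competing mechanisms may be designed for that neighborhood. This is consistent with Theorem 1, since $\mathcal N$ contains datasets with $\|H\|\gtrsim\gamma p$.

As an example, let $H=I_p$, $b=(1,0,\dots,0)$, and $D=1/2$. Then $\theta_*=b/2$, $r_{\mathcal L}=1/2$, and (G) holds with $S_1=1$. The bound (1) is $\widetilde O(p^{3/2}/(n\epsilon))$, and $D\Gamma_0^2/r_{\mathcal L}$ has order $p^3\ell/(n\epsilon)^2$. Once $n\epsilon\gtrsim p^{3/2}\sqrt\ell\log n$, Theorem 3 gives $p^2\ell/(n\epsilon)^2$. As in [22], the method uses $O(n\log n)$ gradient evaluations.

## 5 Conclusion

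The cost of privacy for least squares over a ball is governed by two quantities: the noise level $\Gamma$ and the total curvature $\mu+r/D$. The resulting rate is sharp up to absolute constants, under both pure and approximate privacy.

Several points remain open. Algorithm 1 needs a public bound $\beta$ in order to benefit from a small operator norm, and we have not studied adaptation to it. We have also not analyzed the running time of the log-concave sampling in its fourth step. Our lower bounds require $\delta\le(10n)^{-2}$, which is comparable to the condition $\delta=o(n^{-2})$ in [22]. Finally, the hypothesis of Theorem 3(2) contains a factor $\log n$ that is absent from Theorem 4.

## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* The point $\theta_*$ minimizes $\nabla F(\theta_*)^\top v$ over $\mathcal C$. Hence either the gradient vanishes or $\theta_*=v(\nabla F(\theta_*))$. In both cases $\nabla F(\theta_*)=-\lambda_*\theta_*$, and (4) gives
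$$
\nabla F(\theta_*)^\top(\theta-\theta_*)\ge\tfrac{\lambda_*}2\|\theta-\theta_*\|^2\qquad\text{for }\theta\in\mathcal C.
$$
Expanding $F$ at $\theta_*$ proves (5). By convexity, $\nabla\tilde F(\theta_*)^\top(\tilde\theta-\theta_*)\le0$. Subtracting this from the display at $\theta=\tilde\theta$ and applying Cauchy-Schwarz proves (6). ∎

*Proof of Lemma 2.* In case 1, the triangle inequality bounds the density ratio at step $t$ by $e^{w_t\epsilon}$. This is the $K$-norm mechanism of [14].

In case 2, we use three facts on zero-concentrated privacy (zCDP) from [6]. Gaussian noise of variance $\sigma^2$ at sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Here $\rho\le\epsilon^2/(8\ell)$ and $\ell=\log(e/\delta)$, so the first parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

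## Appendix B. Auxiliary Results

### B.1 Two Estimation Lemmas

The case $\ell=p$ of the next lemma is the spectral bound of [10]. We give a short proof of the moment form that we need.

**Lemma 5.** *The matrix $Z$ in Algorithm 1 satisfies $\mathbb E\|Z\|^2\lesssim p\ell$.*

*Proof.* For $\ell<p$, this follows from the standard bound $\mathbb E\|W\|^2\lesssim p$.

Let $\ell=p$ and $m=p+1$. By Weyl's integration formula, the eigenvalues of $Z$, in random order, have density proportional to $\prod_{i<j}|t_i-t_j|\,e^{-\sum_i|t_i|}$. Given the others, one eigenvalue therefore has density proportional to $|q(t)|e^{-|t|}$, where $q$ is monic with $m-1$ real roots.

Let $U$ be uniform on $[-m,m]$. For each real $\alpha$,
$$
\exp\mathbb E\log|U-\alpha|\ge\tfrac16\max\{m,|\alpha|\}.
$$
For $|\alpha|\ge2m$, this follows from $|U-\alpha|\ge|\alpha|/2$. Otherwise it follows from $\mathbb E\log|U-\alpha|\ge\mathbb E\log|U|=\log(m/e)$.

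For $|t|\ge m$, we have $|t-\alpha|\le2(|t|/m)\max\{m,|\alpha|\}$. Multiplying over the roots and using Jensen's inequality gives $|q(t)|\le(12|t|/m)^m\,\mathbb E|q(U)|$. The normalizing integral is at least $2me^{-m}\,\mathbb E|q(U)|$. Since $12ex\le e^{x/2}$ for $x\ge16$, the conditional density is at most $e^{-|t|/2}/(2m)$ for $|t|\ge16m$. A union bound gives $\mathbb P(\|Z\|>t)\le2e^{-t/2}$ for $t\ge16m$, and so $\mathbb E\|Z\|^2\lesssim p^2$. ∎

**Lemma 6.** *Let $\omega<1$ and $k=n\epsilon/(5\tau)$. A sample $\hat b$ from the density proportional to $e^{-kQ}$ is $(\epsilon/2,0)$-DP. If $\|H\|\le\beta$, then $\mathbb E\|\hat b-b\|^2\lesssim\beta\omega$.*

*Proof.* All arguments $(t,q)$ of $\phi$ in the score satisfy $q\ge t^2$. For such arguments,
$$
-\tau\le\phi(t,q)\le\tau/4,\qquad|\phi(t,q)-t|\le q/\tau,
$$
where the second bound uses $-\tau-t\le t^2/(4\tau)$. By the first bound, $Q(u)\ge\|u\|-\tau/4$, so the density exists for every dataset. Also, one replacement changes $Q$ by at most $5\tau/(4n)$. This proves privacy.

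The average of the second arguments is at most $\operatorname{tr}(VH)\le\beta$, and the feasible $v$ form the unit ball. Hence
$$
\big|Q(u)-\|u-b\|\big|\le\beta/\tau.
$$
Since $k\beta/\tau=p/5$, the density of $\hat b$ is at most $e^{2p/5}$ times the density proportional to $e^{-k\|u-b\|}$. Under the latter, $k\|u-b\|$ has the Gamma$(p,1)$ law, so $e^{k\|u-b\|/2}$ has mean $2^p$. It follows that $\mathbb P(k\|\hat b-b\|>t)\le e^{2p/5}2^pe^{-t/2}$. Therefore $\mathbb E\|\hat b-b\|^2\lesssim p^2/k^2=25\beta\omega$. ∎

### B.2 Hardness of Private Summation

In the rest of this appendix, $\delta\le(10n)^{-2}$. The next lemma is a form of the known lower bounds for one-way marginals [14, 8, 24]. We include a proof so that a single statement covers all our parameters. It combines the fingerprinting argument of [7] with the repetition of records from [24].

**Lemma 7.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $d\ge1$, $\ell_d=\min\{d,\log(e/\delta)\}$, and $1\le N\le\min\{n,8\sqrt{d\ell_d}/\epsilon\}$. There is a random list $z_1,\dots,z_N\in[-1,1]^d$ such that every $(\epsilon,\delta)$-DP estimator $\hat Y$ of $Y=\sum_iz_i$ has $\mathbb E\|\hat Y-Y\|^2\ge c_0dN^2$.*

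*Proof.* Let $\kappa=\max\{1,\ell_d/900\}$ and $m=\min\{N,\lfloor\kappa/\epsilon\rfloor\}$. For changes of $m$ records, $\hat Y$ is $(\kappa,me^\kappa\delta)$-DP. Moreover, $ne^\kappa\delta\le en\delta^{0.99}\le0.03$.

*Case $d<900$.* Here $\kappa=1$ and $N\le7200/\epsilon$, so $m\gtrsim N$. Let $m$ records all equal $\mathbf 1$ or all equal $-\mathbf 1$, with equal probabilities, and let the others be zero. By group privacy, the two error probabilities of the test based on the sign of $\mathbf 1^\top\hat Y$ sum to at least $0.97/e>1/3$. An error implies $\|\hat Y-Y\|^2\ge dm^2$. Thus $\mathbb E\|\hat Y-Y\|^2\ge dm^2/6$.

*Case $d\ge900$.* Let $k=\min\{\lfloor N/m\rfloor,\lfloor\sqrt{d/(900\kappa)}\rfloor\}\ge1$. Either $km\ge N/2$ or $km\ge\sqrt{d\kappa}/(120\epsilon)$. In both cases, $km\gtrsim N$.

Draw $M$ uniformly from $[-1,1]^d$. Given $M$, draw independent $X_1,\dots,X_k\in\{\pm1\}^d$ with independent coordinates and mean $M$. Repeat each $X_i$ exactly $m$ times and pad with zeros, so that $Y=km\bar X$. Let $f$ be the projection of $\hat Y/(km)$ onto $[-1,1]^d$, and put $R_i=f^\top(X_i-M)\le2d$.

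Replace $X_i$ in the input of $f$ by a conditionally independent copy, and call the output $f'$. Hoeffding's inequality gives $\mathbb P(f'^\top(X_i-M)>t)\le e^{-t^2/(2d)}$. By group privacy,
$$
\mathbb ER_i\le\int_0^{2d}\min\{1,e^{\kappa-t^2/(2d)}\}\,dt+2dme^\kappa\delta\le3\sqrt{d\kappa}+2dme^\kappa\delta.
$$
Since $km\le n$, we obtain $\sum_i\mathbb ER_i\le0.1d+0.06d\le d/6$.

Under the uniform prior, $\mathbb E[M\mid X_1,\dots,X_k]=\frac k{k+2}\bar X$ and $\mathbb E\|\bar X\|^2=\frac{(k+2)d}{3k}$. Consequently $\sum_i\mathbb ER_i=\frac{2k}{k+2}\mathbb E[f^\top\bar X]$, and
$$
\mathbb E\|f-\bar X\|^2\ge\mathbb E\|\bar X\|^2-2\,\mathbb E[f^\top\bar X]=\frac{k+2}k\Big(\frac d3-\sum_i\mathbb ER_i\Big)\ge\frac d6.
$$
Hence $\mathbb E\|\hat Y-Y\|^2\ge d(km)^2/6$. ∎

### B.3 From Summation to Regression

Bassily et al. [4] reduce mean estimation to the minimization of a linear loss over a ball. The reduction below handles quadratic losses in the presence of arbitrary fixed records. Set $a=\sqrt{c_0/54}$.

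**Definition 1.** Let $\theta^\circ\ne0$, and let $P$ be the orthogonal projection onto $(\theta^\circ)^\perp$. Consider a random list of records in $\mathcal E$, of fixed length at most $n/2$. Let $\mathcal L_1(\theta)=\frac1{2n}\sum(y_i-x_i^\top\theta)^2$ be its contribution to the loss, with Hessian $H_1$. The list is a *$\nu$-hard block at $\theta^\circ$* if:

- $\|\nabla\mathcal L_1(\theta^\circ)\|\le\nu$ always, and
- every $(\epsilon,\delta)$-DP estimator $\hat\psi$ of $\psi=P\nabla\mathcal L_1(\theta^\circ)$ has $\mathbb E\|\hat\psi-\psi\|^2\ge a^2\nu^2$.

**Lemma 8.** *Let a dataset have loss $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ comes from fixed records. Suppose that $\mathcal L_0$ has Hessian $H_0$ and minimizer $\theta^\circ$ over $\mathcal C$, with $\lambda_0=\|\nabla\mathcal L_0(\theta^\circ)\|/D>0$. Suppose that $\mathcal L_1$ comes from a $\nu$-hard block at $\theta^\circ$, and that for some $K\ge1$ we always have*
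$$
\|H_0\|\le K\lambda_0,\qquad \nu/D+\|H_1\|\le\frac{a\lambda_0}{20K}. \tag{10}
$$
*Then every $(\epsilon,\delta)$-DP estimator with values in $\mathcal C$ has expected excess risk at least $a^2\nu^2/(64K^2\lambda_0)$, on average over the block.*

*Proof.* Let $u=\theta_*-\theta^\circ$. By (6), $\|u\|\le2\nu/\lambda_0$. By Lemma 1,
$$
-\lambda_*\theta_*=\nabla\mathcal L(\theta_*)=-\lambda_0\theta^\circ+\nabla\mathcal L_1(\theta^\circ)+(H_0+H_1)u. \tag{11}
$$
Comparing norms gives $D|\lambda_*-\lambda_0|\le\nu+2(K+1)\nu\le5K\nu$. By (10),
$$
|\lambda_*-\lambda_0|+\|H_1\|\le a\lambda_0/4.
$$
In particular, $\lambda_*\ge\lambda_0/2$. Applying $P$ to (11) and using $P\theta_*=Pu$, we get
$$
\psi+P(H_0+\lambda_0I_p)u=-P\big(H_1+(\lambda_*-\lambda_0)I_p\big)u.
$$
The right side has norm at most $a\nu/2$.

Given a private $\hat\theta$, the estimator $\hat\psi=-P(H_0+\lambda_0I_p)(\hat\theta-\theta^\circ)$ is private, because $P$, $H_0$, $\lambda_0$, and $\theta^\circ$ are fixed. It satisfies
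$$
\|\hat\psi-\psi\|\le a\nu/2+2K\lambda_0\|\hat\theta-\theta_*\|.
$$
Hardness and Minkowski's inequality give $\mathbb E\|\hat\theta-\theta_*\|^2\ge a^2\nu^2/(16K^2\lambda_0^2)$. By (5), the excess risk is at least $\lambda_0\|\hat\theta-\theta_*\|^2/4$. ∎

Our first block consists of a few records with large residuals. We rescale each record so that its gradient at $\theta^\circ$ is exactly affine in the hidden vector.

**Lemma 9.** *Let $\theta^\circ\ne0$, $A=1+\|\theta^\circ\|_1$, and $0<\nu\le\gamma\sqrt pA/12$. There is a $\nu$-hard block at $\theta^\circ$ with $N=\max\{1,\lfloor\gamma n/2\rfloor\}$ records and $\|H_1\|\le3\sqrt p\,\nu/A$.*

*Proof.* We have $\gamma n/4\le N\le\min\{\gamma n,n/2\}$. Let $d=\lfloor p/2\rfloor\ge p/3$. Then $\ell_d\ge\ell/3$, so $N\le3\sqrt{d\ell_d}/\epsilon$.

Let $J$ consist of $d$ coordinates on which $|\theta^\circ_j|$ is smallest. Take $z_1,\dots,z_N$ from Lemma 7, viewed as vectors in $\mathbb R^p$ supported on $J$. Put
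$$
q_i=\tfrac23\operatorname{sgn}(\theta^\circ)+\tfrac13z_i\in[-1,1]^p,
$$
so that $1+q_i^\top\theta^\circ\ge A/3$. Define $\sigma\in(0,1]$ by $\nu=\sigma^2A\sqrt pN/(3n)$, and set
$$
(x_i,y_i)=\alpha_i(q_i,-1),\qquad\alpha_i^2=\frac{\sigma^2A}{3(1+q_i^\top\theta^\circ)}\le\sigma^2.
$$
Record $i$ lies in $\mathcal E$ and depends only on $z_i$. We have $\|H_1\|\le\sigma^2pN/n=3\sqrt p\,\nu/A$. Moreover,
$$
\nabla\mathcal L_1(\theta^\circ)=\frac{\nu}{N\sqrt p}\sum_iq_i,
$$
which has norm at most $\nu$. Thus $\psi=\psi_0+\frac{\nu}{3N\sqrt p}PY$ for a fixed vector $\psi_0$.

The coordinates in $J$ carry at most half of $\|\theta^\circ\|^2$, so $\|Pu\|^2\ge\|u\|^2/2$ for $u\in\mathbb R^J$. Hence there is a linear map $R:\mathbb R^p\to\mathbb R^J$ with $\|R\|\le\sqrt2$ and $RPu=u$ on $\mathbb R^J$. Applying Lemma 7 to $\hat Y=\frac{3N\sqrt p}\nu R(\hat\psi-\psi_0)$ gives
$$
\mathbb E\|\hat\psi-\psi\|^2\ge\frac{c_0d\,\nu^2}{18p}\ge a^2\nu^2.\qquad∎
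$$

Our second block spreads the hidden information over mutually orthogonal groups of records. This keeps its Hessian small.

**Lemma 10.** *Let $\theta^\circ=D\mathbf 1/\sqrt p$ and $0<\nu\le\gamma\sqrt p/6$. There is a $\nu$-hard block at $\theta^\circ$ with $\|H_1\|\le4\nu^2/\omega$.*

*Proof.* Let $B$ be the largest power of two not exceeding $\max\{1,\omega^2/(2\gamma^2)\}$. By (8),
$$
\frac{\omega^2}{4\gamma^2}\le B\le\frac{\omega^2}{\gamma^2},\qquad2B\le\min\{p,\omega n\}.
$$
The integers $d=\lfloor p/(2B)\rfloor$ and $N=\lfloor\omega n/(2B)\rfloor$ are therefore positive. They satisfy
$$
d\ge\frac{p\gamma^2}{4\omega^2}\ge\frac\ell4,\qquad\frac{\omega n}4\le BN\le\frac n2,\qquad N\le\frac{2\gamma^2n}\omega\le\frac{8\sqrt{d\ell_d}}\epsilon.
$$
The last step uses $\ell_d\ge\ell/4$ and $\gamma n\le\sqrt{p\ell}/\epsilon$.

Take $B$ independent lists $(z_{j,i})_{i\le N}$ from Lemma 7, with sums $Y_j$. Let $h_1,\dots,h_B$ be non-constant rows of the Sylvester-Hadamard matrix of order $2B$. They are orthogonal sign vectors, and each sums to zero.

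Define $\sigma$ by $\nu=\sigma\sqrt{2d}\,BN/n$. Since $\sqrt{2d}\,BN/n\ge\gamma\sqrt p/6$, we have $\sigma\le1$. Use the records
$$
x_{j,i}=\sigma\,h_j\otimes z_{j,i},\qquad y_{j,i}=1,
$$
with the covariates padded by zeros to length $p$. Every covariate is orthogonal to $\theta^\circ$. Hence
$$
\psi=\nabla\mathcal L_1(\theta^\circ)=-\frac\sigma n\sum_jh_j\otimes Y_j,\qquad\|\psi\|^2=\frac{2B\sigma^2}{n^2}\sum_j\|Y_j\|^2\le\nu^2.
$$
Different groups lie in orthogonal subspaces, so
$$
\|H_1\|\le\frac{2Bd\sigma^2N}n=\frac{\nu^2n}{BN}\le\frac{4\nu^2}\omega.
$$

Given a private $\hat\psi$, write its projection onto $h_j\otimes\mathbb R^d$ as $-\frac\sigma nh_j\otimes\hat Y_j$. Conditionally on the other groups, $\hat Y_j$ is a private estimator of $Y_j$. By Bessel's inequality and Lemma 7,
$$
\mathbb E\|\hat\psi-\psi\|^2\ge\frac{2B\sigma^2}{n^2}\,Bc_0dN^2=c_0\nu^2\ge a^2\nu^2.\qquad∎
$$

## Appendix C. Proofs for Section 3

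### C.1 Proofs of Lemma 3 and Theorem 1

Since $\|\tilde x_i\|^2\le2p$, one replacement changes $\frac1n\sum_i\tilde x_i\tilde x_i^\top$ by at most $4p/n$ in nuclear norm, and hence also in Frobenius norm. In a Frobenius-orthonormal basis of the symmetric matrices, $\sqrt\ell(W+W^\top)$ has law $N(0,4\ell I)$. By Lemma 2, $\tilde G$ is $(\epsilon/2,\delta)$-DP. The branches of the algorithm do not depend on the data, so Lemma 6 and composition prove Lemma 3.

The algorithm uses $\tilde G$ only if $\gamma p<\beta$ or $\gamma\sqrt p<\sqrt{\beta\omega}$. Either condition implies $\gamma<1$. In that case, by Lemma 5, the noise $\frac{8p}{n\epsilon}Z$ has mean squared operator norm $O(\gamma^2p^2)$. In the other branches, we use $\|H\|\le\beta$, $\|b\|\le\sqrt\beta$, or Lemma 6. In all cases,
$$
\mathbb E\|\hat b-b\|^2\lesssim\Gamma_1^2,\qquad D^2\,\mathbb E\|\hat H-H\|^2\lesssim\Gamma_2^2.
$$

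Put $\Lambda=\|\hat b-b\|+D\|\hat H-H\|$, so that $\mathbb E\Lambda^2\lesssim\Gamma^2$. The difference between $\mathcal L$ and the surrogate is $\Lambda$-Lipschitz on $\mathcal C$. Since $\hat\theta$ minimizes the surrogate, $\mathrm{Ex}(\hat\theta,\mathcal D_n)\le\Lambda\|\hat\theta-\theta_*\|$. Together with (5), this yields
$$
\mathrm{Ex}(\hat\theta,\mathcal D_n)\le\min\Big\{2D\Lambda,\ \frac{2\Lambda^2}{\lambda_{\min}(H)+\lambda_*}\Big\}.
$$
Taking expectations proves Theorem 1. ∎

### C.2 Proof of Theorem 2

Let $c>0$ be a sufficiently small absolute constant, and set
$$
\bar s=\tfrac12\min\{\sqrt\beta,1/D\},\qquad s=\max\big\{32(r+\mu D),\ \min\{\Gamma,\bar s\}\big\},\qquad\nu=c\min\{\Gamma,s\}.
$$
By (9), $s\le\bar s$.

**The fixed records.** Let $n_0$ be the power of two in $(n/4,n/2]$. Put $\rho=n_0/n$ and $v=\mathbf 1/\sqrt p$.

If $\mu>0$, then $n_0>p$. In this case, choose $p$ non-constant columns of the Sylvester-Hadamard matrix of order $n_0$, and let $f_1,\dots,f_{n_0}\in\{\pm1\}^p$ be the resulting rows. They satisfy $\sum_if_i=0$ and $\sum_if_if_i^\top=n_0I_p$. If $\mu=0$, take $f_i=0$.

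Use the $n_0$ records $(sv+\sqrt{\mu/\rho}\,f_i,\ 1)$. They lie in $\mathcal E$, because $s/\sqrt p\le1/2$ and $\sqrt{\mu/\rho}\le1/2$. All remaining records outside the hard block equal $(0,0)$. Then
$$
H_0=\rho s^2vv^\top+\mu I_p,\qquad\nabla\mathcal L_0(\theta)=H_0\theta-\rho sv.
$$
Put $g=\rho s(1-sD)-\mu D$. Since $sD\le1/2$ and $\mu D\le s/32$, we have $s/16\le g\le s/2$. For every $\theta\in\mathcal C$, we have $-v^\top\nabla\mathcal L_0(\theta)\ge g$, and $\nabla\mathcal L_0(Dv)=-gv$. Thus $\theta^\circ=Dv$ and $\lambda_0=g/D$. Furthermore,
$$
\|H_0\|=\rho s^2+\mu\le\min\{5\lambda_0,\ \beta/2\}.
$$

**The hard block.** We claim that there is a $\nu$-hard block at $\theta^\circ$ with
$$
\|H_1\|\le\min\{3\nu/D,\ \beta/2\}. \tag{12}
$$

Suppose first that $\Gamma_2\ge\Gamma_1$, so that $\nu\le2cD\min\{\gamma p,\beta\}$. Here $A=1+\sqrt pD$, so Lemma 9 applies. It gives $\|H_1\|\le3\nu/D\le6c\beta$.

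Suppose instead that $\Gamma_1>\Gamma_2$, so that $\nu\le2c\min\{\gamma\sqrt p,\sqrt{\beta\omega}\}$. Lemma 10 applies and gives $\|H_1\|\le4\nu^2/\omega\le16c^2\beta$. Since $\gamma\le\omega$,
$$
\Gamma_1^2\le\omega\min\{\gamma p,\beta\}=\omega\Gamma_2/D\le\omega\Gamma_1/D.
$$
Hence $\Gamma_1\le\omega/D$, and $\|H_1\|\le8c\nu\Gamma_1/\omega\le8c\nu/D$. This proves (12) in both cases.

**Membership in the class.** The full dataset has $\mu I_p\preceq H_0+H_1\preceq\beta I_p$. Since $\nu\le16cg$, every $\theta\in\mathcal C$ satisfies
$$
\|\nabla\mathcal L(\theta)\|\ge g-\nu-2D\|H_1\|\ge g-7\nu\ge g/2\ge r.
$$
The dataset therefore always belongs to $\mathcal S(r,\mu,\beta)$.

**The risk.** By (12), $\nu/D+\|H_1\|\le64c\lambda_0$. Thus (10) holds with $K=5$, and Lemma 8 gives
$$
\mathfrak M(\mathcal S(r,\mu,\beta))\gtrsim\frac{\nu^2}{\lambda_0}\gtrsim\frac{D\min\{\Gamma,s\}^2}s.
$$
If $s\ge\Gamma$, we use $s\le\max\{32(r+\mu D),\Gamma\}$. The right side is then at least a constant times $\min\{D\Gamma,\Gamma^2/(\mu+r/D)\}$.

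If $s<\Gamma$, then $s=\bar s$, and the right side equals $\frac12\min\{1,D\sqrt\beta\}$. This is at least $\frac14\min\{1,D\Gamma\}$, because $D\Gamma\le D\sqrt\beta+D^2\beta$. In both cases we obtain a constant times $\Psi(r,\mu,\beta)$. ∎

### C.3 Proof of Corollary 2

The upper bound follows from Theorem 1 with $\beta=p$ and from the estimator $\hat\theta=0$.

For the lower bound, let $c=\min\{1,1/(64S_1)\}$, and choose
$$
\beta=\min\{\gamma p,c^2/D^2\},\qquad r=S_1\beta D,\qquad\mu=0.
$$
Then (9) holds and $\mathcal S(r,0,\beta)\subseteq\mathcal G$. Since $\Gamma\ge D\beta=r/S_1$, we have $\Psi\gtrsim\min\{1,D\Gamma\}$. If $\beta=\gamma p$, then $\Gamma=\Gamma_0$. Otherwise, $D\Gamma\ge c^2$. Theorem 2 completes the proof. ∎

## Appendix D. Proofs for Section 4

In this appendix, $r=r_{\mathcal L}$ and $A=1+\|\theta_*\|_1$.

### D.1 Proof of Theorem 3

**One step.** Let $h_t=\mathrm{Ex}(\theta_t,\mathcal D_n)$, $g=\nabla\mathcal L(\theta_t)$, and $\bar v=v(g)$. Put
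$$
G_t=g^\top(\theta_t-\bar v)\ge h_t,\qquad\Delta_t=g^\top(v_t-\bar v).
$$
By (4) and the definition of $v_t$,
$$
\frac r{2D}\|v_t-\bar v\|^2\le\Delta_t\le\|\zeta_t\|\,\|v_t-\bar v\|.
$$
Hence $\Delta_t\le2D\min\{\|\zeta_t\|,\|\zeta_t\|^2/r\}$. The analysis in [22] uses only the first of these two bounds.

Applying (4) to both $v_t$ and $\theta_t$ gives $\|v_t-\theta_t\|^2\le\frac{4D}r(\Delta_t+G_t)$. By (G), $\eta\|H\|D\le r/4$. Therefore
$$
\begin{aligned}
h_{t+1}&\le h_t+\eta(\Delta_t-G_t)+\tfrac\eta2(\Delta_t+G_t)\\
&\le(1-\tfrac\eta2)h_t+3\eta D\min\{\|\zeta_t\|,\|\zeta_t\|^2/r\}.
\end{aligned}\tag{13}
$$

**Three estimates.** The second moment $\mathbb E\|\xi_t\|^2$ equals $4p\ell$ if $\ell<p$, and $p(p+1)\le4p\ell$ if $\ell=p$. Thus
$$
\mathbb E[\|\zeta_t\|^2\mid\theta_t]\le\frac{16\gamma^2p(1+\|\theta_t\|_1)^2}{w_t^2}\le\frac{16\Gamma_0^2}{w_t^2}. \tag{14}
$$
With $q=1-\eta/16$, we have $1-\eta/4\le q^4$, and so
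$$
\sum_{t<T}\frac{(1-\eta/4)^{T-1-t}}{w_t^2}\le\Big(\frac{32}\eta\Big)^2\sum_{j\ge0}q^{2j}\lesssim1. \tag{15}
$$
Finally, $h_0\le D\|b\|\le D\sqrt p$, $r\le\sqrt p$, and $(1-\eta/4)^T\le n^{-2}\le\gamma^2$. Hence
$$
(1-\eta/4)^Th_0\le\gamma^2D\sqrt p\le\min\{D\Gamma_0,\Phi(\mathcal D_n)\}. \tag{16}
$$

**Part 1.** Take expectations in (13), using each term of the minimum in turn, and iterate. The claim follows from (14)–(16), since $1/w_t\le1/w_t^2$ and $\Phi(\mathcal D_n)\le D\Gamma_0^2/r$.

**Part 2.** By (5),
$$
(1+\|\theta_t\|_1)^2\le2A^2+2p\|\theta_t-\theta_*\|^2\le2A^2+4pDh_t/r.
$$
Insert this into (13) and (14), and use $w_t\ge1/(2T)$ in the coefficient of $h_t$. We obtain
$$
\mathbb Eh_{t+1}\le\Big(1-\frac\eta2+768\,\eta\Big(\frac{T\gamma pD}r\Big)^2\Big)\mathbb Eh_t+\frac{96\,\eta\,\Phi(\mathcal D_n)}{w_t^2}.
$$
When $r\ge56T\gamma pD$, the coefficient is at most $1-\eta/4$. Iterating and applying (15) and (16) completes the proof. ∎

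### D.2 Proof of Theorem 4

**Part 1.** Let $\mathcal D_n'\in\mathcal N$ have Hessian $H'$ and minimizer $\theta_*'$. By (7), for $\theta\in\mathcal C$,
$$
\|\nabla\mathcal L'(\theta)-\nabla\mathcal L(\theta)\|\le2\gamma\sqrt p\,(1+\|\theta\|_1)\le2\Gamma_0.
$$
Thus $|r_{\mathcal L'}-r|\le2r/K_1$. We also have
$$
D\|H'\|\le D\|H\|+\gamma pD\le r/S_1+r/K_1.
$$
By (6) and $\lambda_*\ge r/D$,
$$
\|\theta_*'-\theta_*\|_1\le\sqrt p\cdot\frac{4D\gamma\sqrt pA}r\le\frac{4A}{K_1}.
$$
For large $K_1$, these inequalities prove part 1. They also give $1+\|\theta_*'\|_1\in[A/2,2A]$.

**Part 2.** Let $N\le\gamma n$ be as in Lemma 9. Replace the last $N$ records of $\mathcal D_n$ by $(0,0)$, and call the resulting loss $\mathcal L_0$. Define $H_0$, $\theta^\circ$, and $\lambda_0$ as in Lemma 8.

This dataset lies in $\mathcal N$, and $r_{\mathcal L_0}\le\lambda_0D\le r_{\mathcal L_0}+2D\|H_0\|$. Part 1 therefore gives
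$$
r/2\le\lambda_0D\lesssim r,\qquad\|H_0\|\le2\lambda_0/S_1,\qquad A^\circ:=1+\|\theta^\circ\|_1\asymp A.
$$
Fill the last $N$ positions with the block of Lemma 9 at $\theta^\circ$, taking $\nu=\gamma\sqrt pA^\circ/12$. Every resulting dataset lies in $\mathcal N$, and
$$
\nu/D+\|H_1\|\le2\Gamma_0/D\le4\lambda_0/K_1.
$$
For large $K_1$, condition (10) holds with $K=\max\{1,2/S_1\}$. Lemma 8 gives $\mathfrak M(\mathcal N)\gtrsim\nu^2/\lambda_0\asymp\Phi(\mathcal D_n)$. ∎
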